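\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{\textbf{The number of switches in the G-chattering lemma for systems with controlled jumps}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider G-stochastic differential equations with bounded Lipschitz coefficients and controlled jumps. The Poisson measure is independent of the G-Brownian motion under every prior, and strict controls belong to $M_G^2$. We ask how often a strict control must switch in order to imitate a relaxed control under all priors at once. We construct controls that use an early jump time as randomness hidden from the volatility, and we bound their error and their expected number of switches. For a two-action test system with uncertain volatility, the bound is sharp up to constants for every deterministic relaxed control. When the volatility is uncertain, the strict and relaxed values agree for all data if and only if the jump intensity is infinite. In that case $n$ switches give an error $O(1/n)$ in the test system exactly when the deterministic relaxed control is $\frac12$-H\"older in $L^1$. The same rate holds for general systems with infinite intensity, finitely many actions, a $\frac12$-H\"older relaxed control and controlled jumps of activity index at most $2/3$.
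\end{abstract}

\section{Introduction}

Let $B$ be a $G$-Brownian motion, and let $N$ be a Poisson random measure with compensator $\nu(d\theta)dt$ which is independent of $B$ under every prior. We study the system
\begin{equation}\label{sde}
dx_t=b(t,x_t,u_t)dt+\sigma(t,x_t)dB_t+\gamma(t,x_t,u_t)d\langle B\rangle_t+\int_\Gamma f(t,x_{t-},\theta,u_t)\widetilde N(dt,d\theta),
\end{equation}
started at a fixed point $x_0$. The class $\cU$ of strict controls consists of the processes in $M_G^2$ with values in a compact set $A$. The cost and the value are
\begin{equation}\label{cost}
J(u)=\hE\Big[g(x_T)+\int_0^Th(t,x_t,u_t)dt\Big],\qquad V=\inf_{u\in\cU}J(u).
\end{equation}
Here $\hE$ extends Peng's $G$-expectation \cite{Pe}, which models volatility uncertainty by taking a supremum over a family of priors \cite{DHP}. The data are bounded and Lipschitz in the state, as specified in assumption (A) below.

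Under a single prior, the chattering lemma says that a relaxed (measure-valued) control can be imitated by strict controls that switch quickly \cite{ENJ}. When the jumps are controlled, the limit is driven by Kushner's relaxed Poisson measure \cite{Ku,BM}. For ordinary differential equations with regular coefficients and finitely many actions, $n$ switches give an error $O(1/n)$ for any relaxed control \cite{SBD}.

In the $G$-framework, Redjil and Choutri \cite{RC} stated an approximation theorem without jumps. Gherbal, Redjil and Kebiri \cite[Theorem 9]{GRK} state a version for \eqref{sde} and build a relaxed maximum principle on it. These statements are qualitative, and $N$ appears in them only as a further noise.

In this paper we ask \emph{how many switches are needed to imitate a relaxed control under all priors at once}. The obstacle is that the volatility can oscillate in phase with the control, so that the $d\langle B\rangle$ term does not average. This resonance is known from Song's work \cite{So} on $G$-martingales. The independent Poisson measure removes it, because the volatility cannot depend on the jump times. Put $\lambda=\nu(\Gamma)$. We obtain three results.

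\begin{enumerate}
\item Theorem \ref{main} is a quantitative $G$-chattering lemma for \eqref{sde}. Suppose that $\lambda=\infty$, that $A$ is finite, that the relaxed control has weights in $L_G^2$ and is $\frac12$-H\"older in mean, and that the controlled jumps have index at most $2/3$. Then $n$ expected switches give an error $O(1/n)$ in a Wasserstein distance on paths (Corollary \ref{rate}).

\item Theorem \ref{sharp} concerns a test system with $A=\{-1,1\}$ and uncertain volatility. For every deterministic relaxed control, with mean $m$, and every price $s\in(0,T]$ per switch, the least total of error and expected switching cost is comparable to
\[
s+\Big(s\int_0^T(1-|m|)dt\Big)^{1/2}+\omega_m(s)+\int_0^Te^{-\lambda t}(1-|m|)dt ,
\]
where $\omega_m$ is the $L^1$ modulus of continuity of $m$. The last two terms are due to the uncertainty.

\item When the volatility is uncertain, the strict and relaxed values agree for all data if and only if $\lambda=\infty$. In an example the gap equals $(1-\log2)/\lambda$ for $\lambda T\ge\log 2$ (Proposition \ref{gap}). So for controls in $M_G^2$, the approximation theorem and the equality of values in \cite{GRK} fail when $\nu$ is finite. For every $\lambda$, a minimax identity holds from the first jump on (Theorem \ref{minimax}).
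\end{enumerate}

Our control keeps the accumulated error and the current action \emph{independent}, with a fixed law for the error. It switches only to preserve this product law. A jump reveals the current action but says nothing about the error, so one resampling after each jump reproduces the marks of the relaxed Poisson measure.

Several ingredients come from elsewhere. Replacing a mixed strategy by a function of a private atomless signal goes back to Dvoretzky, Wald and Wolfowitz \cite{DWW}; see \cite{BLQ} for mixed strategies in stochastic differential games. Walks with a prescribed invariant law are used for online vector balancing in \cite{LSS,AT}, and the $L^1$ norms of the derivatives of a density are central in \cite{GFL}. In those problems a vector is seen before it is signed, and sign changes are free. Saving switches by a coupling is an idea of Kalai and Vempala \cite{KV}. For two equally weighted actions our chain is a discrete relative of the zig-zag process \cite{BFR}. For comparison, deterministic online halving of three measures to accuracy $\varepsilon$ needs of order $\varepsilon^{-2}$ cuts \cite{AG}.

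Section 2 formulates the problem. Section 3 contains the stability results and the chattering lemma. Section 4 proves the lower bounds, and Section 5 deals with values and optimal controls.

\section{Formulation of the problem}

\subsection{The G-strict control problem}

Let $\Sigma$ be a nonempty compact convex set of nonnegative symmetric $d\times d$ matrices. Let $\cP$ be the set of laws on $C_0([0,T];\R^d)$ under which the canonical process $B$ is a martingale and $\langle B\rangle$ is absolutely continuous with density in $\Sigma$. This set is convex and weakly compact. It represents the $G$-expectation with $G(\Theta)=\frac12\max_{c\in\Sigma}\tr(\Theta c)$; see \cite{DHP,DNS}. We say that the volatility is \emph{uncertain} if $\Sigma$ has more than one point.

Let $\nu$ be a $\sigma$-finite Borel measure on a compact metric space $\Gamma$, and let $Q$ be the law of the Poisson measure $N$ on $(0,T]\times\Gamma$ with intensity $dt\,\nu(d\theta)$. We work on the product of the two canonical spaces, with its natural filtration $(\mathcal F_t)$. Independence means that the priors are the products $P\otimes Q$. We put
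\[
\E^P=\E^{P\otimes Q},\qquad \hE=\sup_{P\in\cP}\E^P,\qquad \tau=T\wedge\inf\{t:N((0,t]\times\Gamma)>0\}.
\]
With $\lambda=\nu(\Gamma)\in[0,\infty]$ we have $Q(\tau\ge t)=e^{-\lambda t}$ for $0<t\le T$. This is read as $0$ if $\lambda=\infty$.

A \emph{cylinder variable at time $t$} is a bounded Lipschitz function of finitely many variables $B_s$ and $N((s,s']\times\Gamma')$, where $s,s'\le t$ and $\nu(\Gamma')<\infty$. The closure of these variables for the norm $\hE[|\cdot|^2]^{1/2}$ is $L_G^2(t)$. A \emph{cylinder step process} is a finite sum $\sum_i\xi_i1_{(s_i,s_{i+1}]}$, with $\xi_i$ a cylinder variable at time $s_i$. The space $M_G^2$ consists of the predictable limits of such processes for the norm $\hE[\int_0^T|\cdot|^2dt]^{1/2}$.

We use the following standard consequences of the definitions. The space $L_G^2(t)$ contains $B_t$, $\langle B\rangle_t$, all square integrable $\mathcal F_t$-measurable functions of $N$ alone, and all bounded continuous functions of finitely many of its elements. The space $M_G^2$ contains the bounded predictable processes that depend on $N$ alone, and products of its bounded elements.

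Let $A$ be a compact subset of a Euclidean space, and let $\cU$ be the set of $A$-valued elements of $M_G^2$. The state takes values in $\R^q$, and $\gamma\,d\langle B\rangle$ stands for $\sum_{i,j}\gamma^{ij}d\langle B^i,B^j\rangle$. Assumption (A), in force throughout, has two parts.

\medskip
(A1) The functions $b,\sigma,\gamma,h,g$ are bounded and uniformly continuous. They are Lipschitz in $x$, uniformly in the other variables.

(A2) The function $f$ is uniformly continuous, and for some $L\in L^2(\nu)$,
\[
|f(t,x,\theta,a)|\le L(\theta),\qquad |f(t,x,\theta,a)-f(t,y,\theta,a)|\le L(\theta)|x-y|.
\]

Equation \eqref{sde} has a unique solution $x^u$ under each prior. As in \cite{Pe}, Picard iteration shows that the random cost $\xi^u$ inside \eqref{cost} belongs to $L_G^2(T)$. We write $J^P(u)=\E^P\xi^u$. Constants $C$ depend only on $T,d,q,\Sigma$, $\|L\|_{L^2(\nu)}$, and the bounds and Lipschitz constants in (A1).

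\subsection{The G-relaxed control problem}

For probability measures $\pi,\pi'$ on $A$ we write $\varphi(\pi)=\int\varphi\,d\pi$ and $|\pi-\pi'|=\sup_E|\pi(E)-\pi'(E)|$. If $\pi$ has finite support, we put $\chi(\pi)=1-\sum_a\pi\{a\}^2$.

\begin{definition}
A relaxed control is a predictable process $\mu$ of probability measures on $A$. It belongs to $\cR$ if $\varphi(\mu)\in M_G^2$ for all $\varphi\in C(A)$. It is elementary if it is carried by a fixed finite set and its weights are cylinder step processes. In that case $\Var(\mu)$ is the sum of the distances $|\cdot|$ between its successive values.
\end{definition}

Given $(B,N)$, attach to the atoms $(t,\theta)$ of $N$ independent marks with laws $\mu_t$. The result is the relaxed Poisson measure $N^\mu$, with compensator $\mu_t(da)\nu(d\theta)dt$. We keep the notation $\E^P$ on this and other extensions of the space. The relaxed state solves
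\begin{align*}
dx^\mu_t={}&b(t,x^\mu_t,\mu_t)dt+\sigma(t,x^\mu_t)dB_t+\gamma(t,x^\mu_t,\mu_t)d\langle B\rangle_t\\
&+\int_{\Gamma\times A}f(t,x^\mu_{t-},\theta,a)\widetilde N^\mu(dt,d\theta,da).
\end{align*}
The costs $J^P(\mu)$ and $J(\mu)$ are defined as before, and $V_\cR=\inf_\cR J$. A strict control is identified with its process of Dirac masses, so $V_\cR\le V$.

\subsection{The error and the number of switches}

Let $d_S(y,y')=\inf_\phi\max(\|\phi-\mathrm{id}\|_\infty,\|y\circ\phi-y'\|_\infty)$ be the Skorokhod distance, where $\phi$ runs over the increasing homeomorphisms of $[0,T]$. A \emph{test function} is a Borel function $\Phi(B,y)$ that vanishes at $y=0$ and is $1$-Lipschitz in the path $y$ for $d_S$. Define
\[
D(\mu,\mu')=\sup_{P\in\cP}\sup_\Phi\big|\E^P\Phi(B,x^\mu)-\E^P\Phi(B,x^{\mu'})\big| .
\]
We include the accumulated running cost among the coordinates of the state. Then $|J^P(\mu)-J^P(\mu')|\le CD(\mu,\mu')$ for all $P$.

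Let $S(u)\in\{1,2,\dots,\infty\}$ be the least number of intervals in a partition of $[0,T]$ on each of which $u$ is a.e.\ constant. Thus $u$ switches $S(u)-1$ times. The quantity we study is
\[
\mathcal E_n(\mu)=\inf\{D(u,\mu):u\in\cU,\ \hE S(u)\le n\}.
\]

The influence of the control on the jumps is measured by
\[
\ell(\theta)=\sup_{t,x,a,a'}|f(t,x,\theta,a)-f(t,x,\theta,a')|\le 2L(\theta).
\]
For a Borel set $\Gamma_0$ with $\nu(\Gamma_0)<\infty$, we put
\[
\ell_0=1+\int_{\Gamma_0}\ell\,d\nu,\qquad \ell_1=\Big(\int_{\Gamma\setminus\Gamma_0}\ell^2d\nu\Big)^{1/2}.
\]
Taking $\Gamma_0$ large makes $\ell_1$ arbitrarily small.

\section{Approximation of trajectories and stability results}

\subsection{Stability and discretisation}

\begin{lemma}\label{stab}
(a) For all relaxed controls $\mu,\mu'$ and every $\Gamma_0$ of finite measure,
\[
D(\mu,\mu')\le C\ell_0\,\hE\int_0^T|\mu_t-\mu'_t|dt+C\ell_1 .
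\]
(b) Every $\mu\in\cR$ is a $D$-limit of elementary controls.

\noindent(c) For a fixed $P\in\cP$ and any relaxed control $\mu$, there are elementary controls $\mu^n$ with $J^P(\mu^n)\to J^P(\mu)$.
\end{lemma}

\begin{proof}
Take a predictable coupling of $\mu_t$ and $\mu'_t$, and use it to mark the atoms of $N$ by pairs $(a,a')$. Write $y=x^\mu-x^{\mu'}=I+R$. Here $I$ collects the differences due to the state, and $R$ collects those due to the action, evaluated at the state $x^{\mu'}$. A star denotes the running supremum of the norm. The Lipschitz conditions and the martingale inequality $\E M^*_t\le C\E\langle M\rangle_t^{1/2}$ give
\[
\E^PI_t^*\le C\E^P\Big(\int_0^t|y_s|^2ds\Big)^{1/2}\le\tfrac12\E^Py_t^*+C\int_0^t\E^Py_s^*ds .
\]
Hence $\E^Py_T^*\le C\E^PR_T^*$ by Gronwall's lemma.

For (a), use the maximal coupling. Estimate the drift terms of $R$ and its integral over $\Gamma_0$ by their total variation. Estimate its integral over $\Gamma\setminus\Gamma_0$ in $L^2$.

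For (b), take a finite set $F\subset A$ and a continuous partition of unity $(\varphi_a)_{a\in F}$, with $\varphi_a$ supported within distance $\eta$ of $a$. Put $\mu'_t\{a\}=\varphi_a(\mu_t)$. The coupling $\varphi_{a'}(a)\mu_t(da)$ moves actions by at most $\eta$. So $\hE R_T^*\to0$ as $\eta\to0$, by uniform continuity and by dominated convergence in $L^2(\nu)$. Now approximate the weights of $\mu'$ by cylinder step processes, project them on the simplex, and apply (a).

Part (c) is proved in the same way. Under a single prior, every bounded predictable process is an $L^2$ limit of cylinder step processes.
\end{proof}

A \emph{discretisation} has two parts. The first is a finite family of disjoint Borel sets $\Gamma^j$, with measures $\nu_j\in(0,\infty)$ and union $\Gamma'$. The second is a grid $0=t_0<\dots<t_K=T$, with cells $I_k=(t_k,t_{k+1}]$ of lengths $\delta_k\le\delta$. We write $o(1)$ for a quantity that can be made arbitrarily small, uniformly in $P$, by choosing first $\Gamma'$ large, then the diameters of the $\Gamma^j$ small, and then $\delta$ small.

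Let $\Delta_k$ denote the increment over $I_k$, and set $n_{kj}=N(I_k\times\Gamma^j)$ and
\begin{align*}
b_k(x,a)&=b(t_k,x,a)\delta_k+\gamma(t_k,x,a)\Delta_k\langle B\rangle,\\
f_{kj}(x,a)&=\nu_j^{-1}\int_{\Gamma^j}f(t_k,x,\theta,a)\nu(d\theta).
\end{align*}
Given probability measures $\pi_k$ and marks $c_{kj}\in A$, the Euler scheme is $Z_0=x_0$ and
\begin{equation}\label{euler}
\begin{split}
Z_{k+1}={}&Z_k+b_k(Z_k,\pi_k)+\sigma(t_k,Z_k)\Delta_kB\\
&+\sum_j\big(f_{kj}(Z_k,c_{kj})n_{kj}-f_{kj}(Z_k,\pi_k)\nu_j\delta_k\big).
\end{split}
\end{equation}
We identify it with the right-continuous step path that takes the value $Z_k$ at $t_k$. Let $H$ be the event that each $I_k\times\Gamma'$ contains at most one atom of $N$, and that the last one contains none. Then $Q(H^c)\le\delta T\nu(\Gamma')^2+\delta\nu(\Gamma')=o(1)$.

\begin{lemma}\label{eul}
Let $\pi$ be a relaxed control that equals an $\mathcal F_{t_k}$-measurable $\pi_k$ on each $I_k$. On $H$, define $Z$ by \eqref{euler}, where $c_{kj}$ is the mark of the atom of $N^\pi$ in $I_k\times\Gamma^j$ if there is one. Then, uniformly in $\pi$ and in the test function $\Phi$,
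\[
\E^P\Phi(B,x^\pi)=\E^P[1_H\Phi(B,Z)]+o(1).
\]
\end{lemma}

\begin{proof}
Let $\bar Z$ solve the relaxed equation with time and state frozen at $(t_k,\bar Z_{t_k})$ on $I_k$, and with $f$ replaced by $f_{kj}$ on $\Gamma^j$ and by $0$ outside $\Gamma'$. We have $\E^P|\bar Z_t-\bar Z_{t_k}|^2\le C\delta$ for $t\in I_k$. Let $\varpi$ be a modulus of continuity of the coefficients, and let $\eta$ bound the diameters of the $\Gamma^j$. The inequalities of Doob and Gronwall give
\[
\E^P\|x^\pi-\bar Z\|_\infty^2\le C\Big(\delta+(1+\nu(\Gamma'))\varpi(\delta+\eta)^2+\int_{\Gamma\setminus\Gamma'}L^2d\nu\Big)=o(1).
\]

On $H$ we have $\bar Z_{t_k}=Z_k$. Removing the jumps from $\bar Z$ leaves a continuous process. Let $O$ be its largest oscillation on a cell. Fourth moments give $\E^PO\le C'\delta^{1/4}$, where $C'$ also depends on $\nu(\Gamma')$. On $H$, let $\phi$ be the piecewise linear homeomorphism that sends $t_{k+1}$ to the time of the atom in $I_k\times\Gamma'$, and fixes $t_{k+1}$ if there is no such atom. Then $\|\phi-\mathrm{id}\|_\infty\le\delta$ and $\|\bar Z\circ\phi-Z\|_\infty\le2O$. So $\E^P[1_Hd_S(x^\pi,Z)]=o(1)$.

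Finally, $|\Phi(B,x^\pi)|\le\|x^\pi\|_\infty$ is bounded in $L^2$, so $H^c$ contributes $o(1)$.
\end{proof}

\subsection{A balancing step}

In the next lemma, $e$ is the accumulated error, $a$ is the current action, and $\zeta(a)$ is the error made during one cell.

\begin{lemma}\label{bal}
Let $\rho$ be a strictly positive $C^2$ probability density on $\R^q$ with integrable first and second derivatives. Let $\pi,\pi'$ be strictly positive probability vectors on a finite set $F$. Let $\zeta:F\to\R^q$ satisfy $\zeta(\pi)=0$ and $|\zeta(a)-\zeta(a')|\le r$ for all $a,a'$.

There is a transition kernel $(e,a)\mapsto(e',a')$ on $\R^q\times F$, weakly continuous in $(e,a,\pi,\pi',\zeta)$, with the following property. If $(e,a)$ has law $\rho\otimes\pi$, then $(e',a')$ has law $\rho\otimes\pi'$, and
\begin{align*}
\Pr(a'\ne a)&\le|\pi-\pi'|+\tfrac12r\|\nabla\rho\|_{L^1}\chi(\pi),\\
\Pr(e'\ne e+\zeta(a))&\le\tfrac14r^2\|\nabla^2\rho\|_{L^1}.
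\end{align*}
\end{lemma}

\begin{proof}
For strictly positive densities $p,p'$, let $\mathsf M_{p,p'}(z,\cdot)$ be the following kernel. It keeps $z$ with probability $\min(1,p'(z)/p(z))$, and otherwise it draws a point from the normalisation of $(p'-p)^+$. It sends $p$ to $p'$, and it moves a point of law $p$ with probability $\frac12\|p-p'\|_{L^1}$.

Put $y=e+\zeta(a)$. The density of $y$ and the conditional law of $a$ given $y$ are
\[
p(y)=\sum_a\pi\{a\}\rho(y-\zeta(a)),\qquad \pi_y\{a\}=\pi\{a\}\rho(y-\zeta(a))/p(y).
\]
Draw $a'$ from $\mathsf M_{\pi_y,\pi'}(a,\cdot)$ and, independently, $e'$ from $\mathsf M_{p,\rho}(y,\cdot)$. Then $e'$ has law $\rho$, and the law of $a'$ given $(y,e')$ is $\pi'$. So $(e',a')$ has law $\rho\otimes\pi'$.

Next, $\Pr(a'\ne a)\le|\pi-\pi'|+\int|\pi_y-\pi|p(y)dy$. The integral is at most
\[
\frac12\sum_{a,c\in F}\pi\{a\}\pi\{c\}\,\|\rho(\cdot-\zeta(a))-\rho(\cdot-\zeta(c))\|_{L^1}\le\frac12r\|\nabla\rho\|_{L^1}\chi(\pi).
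\]
Since $\zeta(\pi)=0$, we have $|\zeta|\le r$ and
\[
p-\rho=\sum_a\pi\{a\}\big(\rho(\cdot-\zeta(a))-\rho+\zeta(a)\cdot\nabla\rho\big).
\]
Taylor's formula gives $\|p-\rho\|_{L^1}\le\frac12r^2\|\nabla^2\rho\|_{L^1}$, which proves the second bound.

The densities $p$ and $\pi_y$ are positive and depend continuously on the parameters, both pointwise and in $L^1$. The normalisation in $\mathsf M$ is singular only where the two densities coincide, and there the probability of moving tends to zero. This proves the weak continuity.
\end{proof}

\subsection{The quantitative G-chattering lemma}

\begin{theorem}\label{main}
Let $\mu$ be an elementary relaxed control and $v:[0,T]\to A$ a deterministic step function. Let $\varepsilon>0$ and $\nu(\Gamma_0)<\infty$. Then there is $u\in\cU$ such that
\begin{align}
D(u,\mu)&\le C\Big(\varepsilon+\ell_1+\ell_0\,\hE\int_0^\tau\big(1-\mu_t\{v(t)\}\big)dt\Big),\label{err}\\
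\hE S(u)&\le S(v)+2+T\nu(\Gamma_0)+\hE\Big[\Var(\mu)+\frac{C\ell_0}{\varepsilon}\int_0^T\chi(\mu_t)dt\Big].\label{count}
\end{align}
In particular, the constants do not depend on the number of actions used by $\mu$.
\end{theorem}

\begin{proof}
Let $F$ be a finite set that carries $\mu$ and contains the values of $v$. By Lemma \ref{stab}(a), mixing $\mu$ with a small multiple of the uniform law on $F$ changes all the quantities in the statement arbitrarily little. We may therefore assume that all weights are strictly positive, provided we prove \eqref{count} with $1$ in place of $2$.

\emph{Step 1: the data.} Choose a discretisation whose grid contains all times that occur in the definitions of $\mu$ and $v$. Require also that $\Gamma_0$, and the subsets of $\Gamma$ that occur in the definition of $\mu$, be unions of sets $\Gamma^j$ up to null sets. Put
\[
w_k=(\Delta_kB,\Delta_k\langle B\rangle,(n_{kj})_j).
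\]
The value of $\mu$ on $I_k$ is a continuous function of $w_0,\dots,w_{k-1}$.

Let $\kappa$ be the least $k$ with $N((0,t_k]\times\Gamma')>0$, and let $\kappa=K$ if there is none. For $k<\kappa$, let $\pi_k$ be the Dirac mass at the value of $v$ on $I_k$. For $\kappa\le k<K$, let $\pi_k$ be the value of $\mu$ on $I_k$. Put $\pi_K=\pi_{K-1}$. This defines a relaxed control $\pi$ as in Lemma \ref{eul}. We have $t_\kappa\ge\tau$ and
\[
\E^P(t_\kappa-\tau)\le\delta+\int_0^T(e^{-\nu(\Gamma')t}-e^{-\lambda t})dt=o(1).
\]
By Lemma \ref{stab}(a), $D(\pi,\mu)$ is then bounded by the right side of \eqref{err}, for a fine enough discretisation. It remains to approximate $\pi$.

\emph{Step 2: an auxiliary chain.} For the moment we use extra randomness, independent of $(B,N)$. Call $j$ \emph{large} if $\Gamma^j\subset\Gamma_0$, and \emph{small} otherwise. We define actions $a_k$, errors $e_k$ and states $Z_k$ recursively.

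For $k<\kappa$, let $a_k$ be the value of $v$ on $I_k$. For each $k$, draw a fresh action $\hat c_k$ from $\pi_k$. Define $Z_{k+1}$ by \eqref{euler}, with $c_{kj}=a_k$ for large $j$ and $c_{kj}=\hat c_k$ for small $j$. Set
\[
\psi_k(a)=b_k(Z_k,a)-\delta_k\sum_{j\text{ large}}\nu_jf_{kj}(Z_k,a),\qquad \zeta_k(a)=\psi_k(a)-\psi_k(\pi_k).
\]
Then $\zeta_k(\pi_k)=0$ and $|\zeta_k(a)-\zeta_k(a')|\le C\ell_0\delta_k$.

Take the mixture, with weights $1-K^{-2}$ and $K^{-2}$, of a fixed smooth density supported in the unit ball and the standard Gaussian density. Let $\rho$ be its dilation by the factor $\varepsilon$. Then
\[
\rho>0,\qquad\|\nabla\rho\|_{L^1}\le C\varepsilon^{-1},\qquad\|\nabla^2\rho\|_{L^1}\le C\varepsilon^{-2},\qquad\int_{|e|>\varepsilon}\rho\le K^{-2}.
\]
If $\kappa<K$, draw $(e_\kappa,a_\kappa)$ from $\rho\otimes\pi_\kappa$, and proceed as follows for $\kappa\le k<K$.
\begin{enumerate}
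\item[(i)] If $N(I_k\times\Gamma_0)=0$, obtain $(e_{k+1},a_{k+1})$ from $(e_k,a_k)$ by Lemma \ref{bal}, applied to $\pi_k,\pi_{k+1},\zeta_k$.
\item[(ii)] Otherwise keep $e_{k+1}=e_k$ and draw a fresh $a_{k+1}$ from $\pi_{k+1}$.
\end{enumerate}
Thus $(Z_k,e_k,a_k)$ depends only on $w_0,\dots,w_{k-1}$ and the extra randomness.

Let $\mathcal H_k$ be generated by the whole of $(B,N)$, by the $\hat c_i$ with $i<k$, and by those $a_i$ with $i<k$ for which $N(I_i\times\Gamma_0)>0$. The other $a_i$ are multiplied by $n_{ij}=0$ in \eqref{euler}, so $Z_k$ and $\zeta_k$ are $\mathcal H_k$-measurable. We claim that, if $\kappa<K$,
\begin{equation}\label{inv}
\text{for $k\ge\kappa$, the law of $(e_k,a_k)$ given $\mathcal H_k$ is }\rho\otimes\pi_k .
\end{equation}
This holds for $k=\kappa$. Revealing $\hat c_k$ has no effect, since it is conditionally independent of the pair and of its update. In case (i) the induction step is Lemma \ref{bal}. In case (ii) we also reveal $a_k$. By \eqref{inv} this leaves the law of $e_k$ equal to $\rho$, and $a_{k+1}$ is fresh. The claim follows.

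On $H$, the mark given to an atom in $I_k$ therefore has law $\pi_k$ given $\mathcal H_k$, and it is $\mathcal H_{k+1}$-measurable. So, given $(B,N)$, these marks are independent and have the same laws as those of $N^\pi$. Lemma \ref{eul} yields
\begin{equation}\label{rel}
\E^P\Phi(B,x^\pi)=\E^P[1_H\Phi(B,Z)]+o(1).
\end{equation}

\emph{Step 3: the number of switches.} The sequence $(a_k)$ changes at most $S(v)$ times up to and including index $\kappa$. The expected number of steps of type (ii) is at most $T\nu(\Gamma_0)$. By \eqref{inv} and Lemma \ref{bal}, a step of type (i) changes the action with conditional probability at most
\[
|\pi_{k+1}-\pi_k|+C\ell_0\varepsilon^{-1}\delta_k\chi(\pi_k).
\]
Summing shows that $\sum_ka_k1_{I_k}$ satisfies \eqref{count} with $1$ in place of $2$.

\emph{Step 4: the error.} Let $X$ be the Euler scheme of the actions $(a_k)$. That is, $X_0=x_0$ and $X_{k+1}=X_k+\Psi_k(X_k)$, where
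\[
\Psi_k(x)=b_k(x,a_k)+\sigma(t_k,x)\Delta_kB+\sum_jf_{kj}(x,a_k)(n_{kj}-\nu_j\delta_k).
\]
The large jumps in $\Psi_k(Z_k)$ are the same as those in \eqref{euler}. Hence
\begin{equation}\label{dec}
X_{k+1}-Z_{k+1}=X_k-Z_k+\Psi_k(X_k)-\Psi_k(Z_k)+\zeta_k(a_k)+r_k,
\end{equation}
where, with every $f_{kj}$ evaluated at the state $Z_k$,
\[
r_k=\sum_{j\text{ small}}\Big[\big(f_{kj}(a_k)-f_{kj}(\hat c_k)\big)n_{kj}-\big(f_{kj}(a_k)-f_{kj}(\pi_k)\big)\nu_j\delta_k\Big].
\]

Let $\mathcal G_k$ be generated by $\mathcal F_{t_k}$, the $(e_i,a_i)$ with $i\le k$, and the $\hat c_i$ with $i<k$. Given $\mathcal G_k$, the increment $\Delta_kB$ is centred with second moment at most $C\delta_k$. Also, $\hat c_k$ and the Poisson variables $n_{kj}$ are conditionally independent. So $r_k$ is a martingale difference, and Jensen's inequality gives
\[
\E^P|r_k|^2\le\delta_k(1+\delta\nu(\Gamma'))\ell_1^2 .
\]

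Consider the event that some $|e_k|$ exceeds $\varepsilon$, or that some step of type (i) has $e_{k+1}\ne e_k+\zeta_k(a_k)$. By \eqref{inv} and Lemma \ref{bal}, its probability is at most
\[
(K+1)K^{-2}+C\ell_0^2\varepsilon^{-2}\delta=o(1).
\]
Outside this event the steps of type (i) telescope. Since $\zeta_i(a_i)=0$ for $i<\kappa$, we get
\[
\max_k\Big|\sum_{i<k}\zeta_i(a_i)\Big|\le2\varepsilon+C\ell_0\delta\,N((0,T]\times\Gamma_0).
\]
The left side is always at most $C\ell_0$, so its second moment is at most $8\varepsilon^2+o(1)$.

Now sum \eqref{dec}, and put $\Xi_k=\E^P\max_{i\le k}|X_i-Z_i|^2$. Doob's inequality and the Lipschitz conditions give
\[
\Xi_k\le C(\varepsilon^2+\ell_1^2)+o(1)+C\sum_{i<k}\delta_i\Xi_i .
\]
By the discrete Gronwall lemma,
\begin{equation}\label{XZ}
\E^P\|X-Z\|_\infty\le C(\varepsilon+\ell_1)+o(1).
\end{equation}

\emph{Step 5: replacing the extra randomness by a jump time.} For a word $\mathbf a\in F^{k+1}$, let $p_{\mathbf a}$ be the probability, given $(B,N)$, that $(a_0,\dots,a_k)=\mathbf a$. It is a function of $w_0,\dots,w_{k-1}$ that does not depend on $P$. For fixed values of the counts it is continuous, because the chain is a composition of weakly continuous kernels. Divide $[0,1)$, in lexicographic order, into intervals $\Lambda_{\mathbf a}$ of lengths $p_{\mathbf a}$, $\mathbf a\in F^{k+1}$. These partitions are nested as $k$ increases.

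Let $U$ be the fractional part of the sum of $(t-t_{\kappa-1})/\delta_{\kappa-1}$ over the atoms $(t,\theta)$ of $N$ in $I_{\kappa-1}\times\Gamma'$. Given $B$ and all the counts $n_{kj}$, the variable $U$ is uniform on $[0,1)$ whenever $\kappa<K$. Here we use that the priors are products.

Define $u$ on $I_k$ to be the last letter of the word $\mathbf a\in F^{k+1}$ with $U\in\Lambda_{\mathbf a}$. If $k<\kappa$, one interval is all of $[0,1)$ and $U$ is not needed. If $k\ge\kappa$, then $U$ is known at time $t_k$. So $u$ is predictable. Under each prior, $(B,(n_{kj}),u)$ has the same law as $(B,(n_{kj}),\sum_ka_k1_{I_k})$.

To see that $u\in M_G^2$, replace $1_{\Lambda_{\mathbf a}}(U)$ on $\{\kappa\le k\}$ by a continuous function of $U$ and the two endpoints, with values in $[0,1]$. Choose it to differ from the indicator only when $U$ is within $\eta$ of an endpoint. This has probability at most $4\eta$ under every prior. The replacement is a bounded continuous function of $w_0,\dots,w_{k-1}$ and $U1_{\{\kappa\le k\}}$, which belong to $L_G^2(t_k)$. Letting $\eta\to0$ shows that the value of $u$ on $I_k$ belongs to $L_G^2(t_k)$. Thus $u\in\cU$.

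Step 3 gives \eqref{count}. Lemma \ref{eul} gives $\E^P\Phi(B,x^u)=\E^P[1_H\Phi(B,X)]+o(1)$. Together with \eqref{rel} and \eqref{XZ}, this shows that $D(u,\pi)\le C(\varepsilon+\ell_1)+o(1)$. A fine enough discretisation gives \eqref{err}.
\end{proof}

\begin{corollary}\label{qual}
Let $\mu\in\cR$. If $\lambda=\infty$, then $\mathcal E_n(\mu)\to0$, and $V=V_\cR$. If $0<\lambda<\infty$, then $\lim_n\mathcal E_n(\mu)$ and $V-V_\cR$ are at most $C(1+\int_\Gamma\ell\,d\nu)/\lambda$.
\end{corollary}

\begin{proof}
Apply Lemma \ref{stab}(b) and Theorem \ref{main} with a constant $v$. If $\lambda=\infty$, then $\tau=0$, and we take $\Gamma_0$ large. If $\lambda<\infty$, then $\hE\tau\le1/\lambda$, and we take $\Gamma_0=\Gamma$.
\end{proof}

\begin{corollary}\label{rate}
Let $\lambda=\infty$ and let $A$ be finite. Let $\mu$ be a relaxed control with $\mu_t\{a\}\in L_G^2(t)$ for all $t,a$. Suppose that, for some $\alpha,\beta\in(0,1)$ and $c<\infty$,
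\[
\hE|\mu_t-\mu_s|\le c|t-s|^\alpha,\qquad \nu(\ell>r)\le cr^{-\beta}\quad(0<r\le1).
\]
Then
\[
\mathcal E_n(\mu)=O\big(n^{-1}+n^{-\alpha/(1-\alpha)}+n^{1/2-1/\beta}\big).
\]
In particular, $\mathcal E_n(\mu)=O(1/n)$ if $\alpha\ge1/2$ and the index $\beta$ is at most $2/3$.
\end{corollary}

\begin{proof}
Freeze $\mu$ on a uniform grid with step of order $n^{-1/(1-\alpha)}$, and approximate its finitely many values by cylinder variables. This gives an elementary $\mu'$ with
\[
\hE\Var(\mu')=O(n),\qquad \hE\int_0^T|\mu_t-\mu'_t|dt=O(n^{-\alpha/(1-\alpha)}).
\]
Take $\Gamma_0=\{\ell>n^{-1/\beta}\}$. Then $\nu(\Gamma_0)=O(n)$, $\ell_0=O(1)$ and $\ell_1=O(n^{1/2-1/\beta})$. Apply Lemma \ref{stab}(a), and Theorem \ref{main} with $\varepsilon=1/n$ and a constant $v$. The control obtained has $\hE S(u)=O(n)$, and rescaling $n$ finishes the proof.
\end{proof}

\begin{remark}
Suppose that strict controls may also use an independent uniform variable known at time $0$. Then we can take $\kappa=0$ in the proof of Theorem \ref{main}. The last term of \eqref{err} disappears, and Corollary \ref{rate} holds for every $\lambda$. When $\Sigma$ is a single point, this gives a rate in the classical chattering lemma with controlled jumps.
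\end{remark}

\section{Sharpness of the approximation}

In this section the volatility is uncertain. Choose a symmetric matrix $\Theta$ and a number $c_0$ such that $\{\tr(\Theta c)-c_0:c\in\Sigma\}=[-1,1]$. Let $c_\pm\in\Sigma$ attain $\pm1$, and put $Y_t=\tr(\Theta\langle B\rangle_t)-c_0t$. The \emph{test system} is
\begin{equation}\label{test}
A=\{-1,1\},\qquad dx_t=(u_t\,dt,\ u_t\,dY_t),\qquad x_0=0 .
\end{equation}
It satisfies (A), with $\sigma=0$ and $f=0$. The Poisson measure enters only through the information of the controller.

We identify a deterministic relaxed control with its mean, a measurable function $m:[0,T]\to[-1,1]$, and we put
\[
\omega_m(s)=\sup_{0<r\le s}\int_0^{T-r}|m(t+r)-m(t)|dt .
\]
The path $x^m$ is a function of $B$ and is $\sqrt2$-Lipschitz in time. Hence $\|y-x^m\|_\infty\le3d_S(y,x^m)$ for every path $y$. Using the test function $d_S(y,x^m)-d_S(0,x^m)$, we obtain
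\begin{equation}\label{sup}
D(u,m)\le\hE\|x^u-x^m\|_\infty\le3D(u,m).
\end{equation}

The next lemma is a form of the familiar fact that $\int\eta\,d\langle B\rangle-2\int G(\eta)dt$ is a $G$-martingale \cite{Pe}. A bar denotes integration over $N$ only, so that $\bar\xi_t=\int\xi_t\,dQ$.

\begin{lemma}\label{nature}
For every real $\xi\in M_G^2$, we have $\hE\big[\int_0^T\xi_t\,dY_t-\int_0^T|\bar\xi_t|dt\big]=0$.
\end{lemma}

\begin{proof}
By Fubini's theorem we may replace $\xi$ by $\bar\xi$. Since $|dY/dt|\le1$, the expression is at most $0$, and it is continuous in $\xi\in M_G^2$. It is therefore enough to treat a cylinder step process. Construct $B$ successively on its intervals as a Brownian motion with covariance $c_+$ or $c_-$, according to the sign of $\bar\xi$ there. The resulting law belongs to $\cP$, and under it $\bar\xi\,dY=|\bar\xi|dt$.
\end{proof}

\begin{theorem}\label{sharp}
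For the test system, every measurable $m:[0,T]\to[-1,1]$ and every $s\in(0,T]$,
\begin{equation}\label{two}
\begin{split}
\inf_{u\in\cU}\big\{D(u,m)+s\,\hE S(u)\big\}\asymp{}& s+\Big(s\int_0^T(1-|m|)dt\Big)^{1/2}+\omega_m(s)\\
&+\int_0^Te^{-\lambda t}(1-|m(t)|)dt .
\end{split}
\end{equation}
The two implied constants do not depend on $m$, $s$ or $\nu$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Let $u\in\cU$ with $\hE S(u)<\infty$, and put $R=\|x^u-x^m\|_\infty$. By \eqref{sup}, it is enough to bound each of the four terms by a multiple of $\hE R+s\hE S(u)$. For the first term, use $S(u)\ge1$.

On an interval where $u$ is constant, $u-m$ has constant sign and $|u-m|\ge1-|m|$. The first coordinate of \eqref{test} then gives $\int_0^T(1-|m|)dt\le2RS(u)$. Therefore
\[
R+sS(u)\ge2(sRS(u))^{1/2}\ge\Big(2s\int_0^T(1-|m|)dt\Big)^{1/2}.
\]

For the third term, apply Lemma \ref{nature} to $\xi=u-m$. For each $\eta>0$ it gives a $P$ with $\E^P\|\bar u-m\|_{L^1}\le\hE R+\eta$. Each path of $u$ satisfies $\omega_u(s)\le2sS(u)$, so $\omega_{\bar u}(s)\le2s\int S(u)dQ$. Hence
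\[
\omega_m(s)\le\E^P\big[2\|\bar u-m\|_{L^1}+\omega_{\bar u}(s)\big]\le2\hE R+2\eta+2s\hE S(u).
\]

For the last term we may assume $\lambda<\infty$. Let $u^0(B)$ be $u$ evaluated at the empty configuration of $N$. By predictability, $u=u^0$ on $(0,\tau]$. Take $\xi_t=1_{\{t\le\tau\}}(u_t-m(t))$, which belongs to $M_G^2$. Then $\int_0^T\xi\,dY\le R$ and
\[
|\bar\xi_t|=e^{-\lambda t}|u^0_t-m(t)|\ge e^{-\lambda t}(1-|m(t)|).
\]
Lemma \ref{nature} gives, for every $u\in\cU$,
\begin{equation}\label{floor}
3D(u,m)\ge\hE R\ge\int_0^Te^{-\lambda t}(1-|m(t)|)dt .
\end{equation}

\emph{Upper bound.} Divide $[0,T]$ into equal intervals of length $r\in[s/2,s]$. Let $\tilde m$ be equal, on each of them, to the average of $m$ there. Then
\[
\|m-\tilde m\|_{L^1}\le\frac1r\iint_{|t-t'|\le r}|m(t)-m(t')|dt\,dt'\le2\omega_m(s).
\]
The total variation $W$ of the function $\tilde m$ satisfies $rW\le\omega_m(r)$, so $sW\le2\omega_m(s)$.

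Define $v$ with values $\pm1$ as follows. It starts with the sign of the first value of $\tilde m$, and it changes sign whenever $v\tilde m\le-1/2$ would otherwise occur. Between two changes $\tilde m$ varies by at least $1$, so $S(v)\le2+W$. Also $v\tilde m>-1/2$ everywhere. The elementary control $\mu$ with mean $\tilde m$ therefore satisfies
\[
1-\mu_t\{v(t)\}=\tfrac12(1-v\tilde m)\le\tfrac32(1-|\tilde m|),\qquad \chi(\mu_t)\le1-|\tilde m|,\qquad\Var(\mu)=\tfrac12W .
\]
Apply Theorem \ref{main} with $\Gamma_0=\emptyset$ and $\varepsilon=s+(s\int_0^T(1-|\tilde m|)dt)^{1/2}$. Since $\ell=0$, it gives $u\in\cU$ with
\[
D(u,\tilde m)+s\hE S(u)\le C\Big(\varepsilon+\omega_m(s)+\int_0^Te^{-\lambda t}(1-|\tilde m|)dt\Big).
\]
Finally replace $\tilde m$ by $m$, using $D(\tilde m,m)\le2\|m-\tilde m\|_{L^1}$ and $(2s\omega_m(s))^{1/2}\le s+\omega_m(s)$.
\end{proof}

\begin{corollary}\label{besov}
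Consider the test system with $\lambda=\infty$, and let $0<r\le1$. Then
\[
\mathcal E_n(m)=O(n^{-r})\quad\Longleftrightarrow\quad\omega_m(s)=O(s^{r/(1+r)}).
\]
Moreover, $\liminf_n n\mathcal E_n(m)>0$ unless $|m|=1$ a.e.
\end{corollary}

\begin{proof}
The left side of \eqref{two} is at most $\mathcal E_n(m)+sn$ for every $n$. Taking $n$ of order $s^{-1/(1+r)}$ proves the direct implication. Taking $s$ to be a small multiple of $n^{-2}$ proves the last assertion.

Conversely, put $\alpha=r/(1+r)\le1/2$. The right side of \eqref{two} is $O(s^\alpha)$. So there are controls with $D(u,m)=O(s^\alpha)$ and $\hE S(u)=O(s^{\alpha-1})$. It remains to note that $\alpha/(1-\alpha)=r$.
\end{proof}

A Weierstrass function can be $\alpha$-H\"older and have $L^1$ modulus of exact order $s^\alpha$. Thus the first two exponents in Corollary \ref{rate} cannot be improved. We do not claim that the third, which matters only for $\beta>2/3$, is optimal.

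For $\lambda=\infty$ and $m=0$ the optimal rate is $1/n$. It cannot be reached by sampling actions on a grid of $n$ cells, or by any rule that ignores $B$.

\begin{proposition}
In the test system, $D(u,0)\ge T/(24\sqrt n)$ in each of the following cases:
\begin{enumerate}
\item[(a)] $u=\sum_{k<n}u_k1_{(t_k,t_{k+1}]}$ on a deterministic grid, with $u_k$ being $\mathcal F_{t_k}$-measurable;
\item[(b)] $u$ depends on $N$ alone and $\hE S(u)\le n$.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose $P$ so that the slopes of $Y$ on the cells of a grid are fair signs $\epsilon_k$, each independent of the past. We use Khintchine's inequality $\E|\sum z_k\epsilon_k|\ge(\frac12\sum z_k^2)^{1/2}$.

In case (a), take the grid of $u$. The products $u_k\epsilon_k$ are independent fair signs, so $\E^P|\int u\,dY|\ge T/\sqrt{2n}$.

In case (b), take $4n$ equal cells. With probability at least $1/2$ we have $S(u)\le2n$, and then $u$ is constant on at least $2n$ cells. Conditioning on $N$ gives $\E^P|\int u\,dY|\ge T/(8\sqrt n)$. In both cases \eqref{sup} finishes the proof.
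\end{proof}

\begin{remark}
Inequality \eqref{floor} contradicts the first assertion of \cite[Theorem 9]{GRK} when $\nu$ is finite. With $\nu=0$, it shows that the usual chattering sequence for $m=0$ does not satisfy \cite[Proposition 4.4]{RC}. The proof given there passes from convergence under each prior to uniform convergence by exchanging two limits.

Two features of our setting matter here. First, Lemma \ref{nature} uses the condition $u\in M_G^2$, which is imposed in \cite{GRK}; a control that is merely predictable can read $d\langle B\rangle_t/dt$. Second, the priors are products. If the volatility could depend on the past of $N$, Lemma \ref{nature} would hold with $|\xi|$ in place of $|\bar\xi|$. We would then have $\hE R\ge\int_0^T(1-|m|)dt$ for every $\lambda$.
\end{remark}

\section{Value functions and optimal controls}

\subsection{The relaxation gap}

\begin{proposition}\label{gap}
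Let the volatility be uncertain and let $\lambda<\infty$. For the test system with cost $J(u)=\hE\int_0^Tu\,dY$, an optimal strict control exists, and
\[
V_\cR=0,\qquad V=\int_0^T(2e^{-\lambda t}-1)^+dt>0 .
\]
In particular, $V=(1-\log2)/\lambda$ if $\lambda T\ge\log2$.
\end{proposition}

\begin{proof}
The cost is the second coordinate of $x_T$. It can be truncated at $\pm T$, so (A) holds. The relaxed control $m=0$ has cost $0$, and every control has cost $0$ under a prior with $Y=0$. Thus $V_\cR=0$.

A strict control equals $u^0_t(B)$ on $\{t\le\tau\}$, so $|\bar u_t|\ge(2e^{-\lambda t}-1)^+$. Lemma \ref{nature} gives the lower bound for $V$. Now put $u^*_t=-1$ if $\tau<t$ and $\lambda\tau\le\log2$, and $u^*_t=1$ otherwise. Then $\bar u^*_t=(2e^{-\lambda t}-1)^+$, so $u^*$ attains the bound.
\end{proof}

Together with Corollary \ref{qual}, this gives the following dichotomy.

\begin{corollary}
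Let the volatility be uncertain. Then $V=V_\cR$ for all action sets and all data satisfying (A) if and only if $\nu(\Gamma)=\infty$.
\end{corollary}

\subsection{Optimality after the first jump}

For $u^\circ\in\cU$, let $\cU(u^\circ)$ be the set of strict controls that agree with $u^\circ$ on $(0,\tau]$, almost surely under every prior. If $\lambda=\infty$, this is all of $\cU$.

\begin{theorem}\label{minimax}
Under (A), for every $\lambda$ and every $u^\circ\in\cU$,
\begin{equation}\label{mm}
\inf_{u\in\cU(u^\circ)}J(u)=\max_{P\in\cP}\ \inf_{u\in\cU(u^\circ)}J^P(u).
\end{equation}
Consequently:
\begin{enumerate}
\item[(a)] If $u^*$ is an optimal strict control, there is $P^*\in\cP$ with $J(u^*)=J^{P^*}(u^*)\le J^{P^*}(u)$ for all $u\in\cU(u^*)$.
\item[(b)] If $\lambda=\infty$, then $V\le J(\mu)$ for every relaxed control $\mu$, whether or not it belongs to $\cR$.
\end{enumerate}
\end{theorem}

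\begin{proof}
Only the inequality $\le$ in \eqref{mm} needs proof, and we may assume $\lambda>0$. Since $\xi^u\in L_G^2(T)$, the function $P\mapsto J^P(u)$ is affine and continuous. For a convex family of continuous affine functions on a compact convex set, infimum and maximum commute \cite{Si}. So the right side of \eqref{mm} is the infimum of $\max_P\sum_ip_iJ^P(u^i)$ over finite convex combinations with $u^i\in\cU(u^\circ)$. It suffices to approximate each such combination, uniformly in $P$, by the cost of a single control.

Let $\lambda<\infty$. Divide $[0,1)$ into intervals $\Lambda_i$ of lengths $p_i$. Let $E_{in}$ be the event that the fractional part of $n\tau$ lies in $\Lambda_i$, and put
\[
u^{(n)}_t=u^\circ_t1_{\{t\le\tau\}}+\sum_i1_{E_{in}}1_{\{t>\tau\}}u^i_t .
\]
This control belongs to $\cU(u^\circ)$. By pathwise uniqueness its random cost equals $\xi^{u^i}$ on $E_{in}$. All the $\xi^{u^i}$ agree on $\{\tau=T\}$. Hence
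\[
J^P(u^{(n)})-\sum_ip_iJ^P(u^i)=\sum_i\E^P[\psi_{in}\xi^{u^i}],\qquad\psi_{in}=(1_{E_{in}}-p_i)1_{\{\tau<T\}} .
\]
Since $\tau$ has a density on $(0,T)$, the Riemann--Lebesgue lemma shows that $\psi_{in}\to0$ weakly in $L^2(Q)$.

Consider a cylinder variable $\xi=\varphi(y,N)$, where $y$ is a vector of values of $B$. The set $\{\varphi(y,\cdot):|y|\le r\}$ is compact in $L^2(Q)$, and $\sup_PP(|y|>r)\to0$ as $r\to\infty$. Therefore $\sup_P|\E^P[\psi_{in}\xi]|\to0$. This extends to $\xi\in L_G^2(T)$ by density, and gives the required approximation.

If $\lambda=\infty$, let $\tau'$ be the first jump time in a set of large finite measure, truncated at $T$. Replace each $u^i$ by $u^\circ$ on $(0,\tau']$. By Lemma \ref{stab}(a) this changes the costs arbitrarily little, uniformly in $P$. Now argue as before with $\tau'$ in place of $\tau$. This proves \eqref{mm}.

For (a), take $u^\circ=u^*$ and a maximiser $P^*$ in \eqref{mm}. Then
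\[
J(u^*)=\inf_{\cU(u^*)}J^{P^*}\le J^{P^*}(u^*)\le J(u^*).
\]
For (b), \eqref{mm} gives $V=\inf_\cU J^{P^*}$ for some $P^*$. By Lemma \ref{stab}(c) and Corollary \ref{qual}, this is at most $J^{P^*}(\mu)\le J(\mu)$.
\end{proof}

Thus, after the first jump, an optimal strict control is optimal under a single worst-case prior. This cannot in general be extended to the time before the jump. In Proposition \ref{gap}, every worst-case prior $P^*$ for $u^*$ satisfies $J^{P^*}(-u^*)=-V<V=J^{P^*}(u^*)$.

\begin{thebibliography}{99}
\bibitem{AG} N. Alon and A. Graur, Efficient splitting of measures and necklaces, arXiv:2006.16613.
\bibitem{AT} D. J. Altschuler and K. Tikhomirov, Online Beck--Fiala down to logarithmic sparsity, arXiv:2607.14238.
\bibitem{BM} H. Ben Gherbal and B. Mezerdi, The relaxed stochastic maximum principle in optimal control of diffusions with controlled jumps, Afrika Statistika 12 (2017).
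\bibitem{BFR} J. Bierkens, P. Fearnhead and G. Roberts, The zig-zag process and super-efficient sampling for Bayesian analysis of big data, Ann. Statist. 47 (2019).
\bibitem{BLQ} R. Buckdahn, J. Li and M. Quincampoix, Value in mixed strategies for zero-sum stochastic differential games without Isaacs condition, Ann. Probab. 42 (2014).
\bibitem{DHP} L. Denis, M. Hu and S. Peng, Function spaces and capacity related to a sublinear expectation: application to $G$-Brownian motion paths, Potential Anal. 34 (2011).
\bibitem{DNS} Y. Dolinsky, M. Nutz and H. M. Soner, Weak approximation of $G$-expectations, Stochastic Process. Appl. 122 (2012).
\bibitem{DWW} A. Dvoretzky, A. Wald and J. Wolfowitz, Elimination of randomization in certain statistical decision procedures and zero-sum two-person games, Ann. Math. Statist. 22 (1951).
\bibitem{ENJ} N. El Karoui, D. H. Nguyen and M. Jeanblanc-Picqu\'e, Compactification methods in the control of degenerate diffusions: existence of an optimal control, Stochastics 20 (1987).
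\bibitem{GRK} H. B. Gherbal, A. Redjil and O. Kebiri, The relaxed maximum principle for G-stochastic control systems with controlled jumps, arXiv:2111.01895.
\bibitem{GFL} S. Guo, E. X. Fang and J. Lu, Vector balancing via directional total variation, arXiv:2609.11189.
\bibitem{KV} A. Kalai and S. Vempala, Efficient algorithms for online decision problems, J. Comput. System Sci. 71 (2005).
\bibitem{Ku} H. J. Kushner, Jump-diffusions with controlled jumps: existence and numerical methods, J. Math. Anal. Appl. 249 (2000).
\bibitem{LSS} Y. P. Liu, A. Sah and M. Sawhney, A Gaussian fixed point random walk, arXiv:2104.07009.
\bibitem{Pe} S. Peng, Nonlinear expectations and stochastic calculus under uncertainty, arXiv:1002.4546.
\bibitem{RC} A. Redjil and S. E. Choutri, On relaxed stochastic optimal control for stochastic differential equations driven by G-Brownian motion, arXiv:1702.08735.
\bibitem{SBD} S. Sager, H. G. Bock and M. Diehl, The integer approximation error in mixed-integer optimal control, Math. Program. 133 (2012).
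\bibitem{Si} M. Sion, On general minimax theorems, Pacific J. Math. 8 (1958).
\bibitem{So} Y. Song, Uniqueness of the representation for $G$-martingales with finite variation, Electron. J. Probab. 17 (2012).
\end{thebibliography}

\end{document}
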